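# A finite variational principle and the exact identification of ε-weak local quasi-efficient solutions of D.C. vector optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $g$ be a convex $L$-Lipschitz function on a compact convex subset of $\mathbb R^n$. We prove that there are one $\varepsilon$-Lipschitz function $\pi$ and one set $V$ of at most $c_n(L/\varepsilon)^{2n}\log^{3n}(2L/\varepsilon)$ points such that $g+\pi-h$ attains its minimum on $V$ for every convex $L$-Lipschitz $h$. The exponent is optimal within a factor of two. We apply this to Lipschitz D.C. vector problems with finite-dimensional data, a compact feasible set and an error bound. One finite set, independent of the subtracted map, contains an exact quasi-efficient solution within $\varepsilon$ of every point that is weakly efficient on a ball of radius at least $3\varepsilon$. Under a further constraint qualification, automatic for convex feasible sets, a deterministic algorithm finds an exact $\varepsilon$-weak local quasi-efficient solution with $O(\varepsilon^{-(n-1)/2}\log^{n+2}(2/\varepsilon))$ first-order evaluations of the subtracted map, the other data being known. In fixed dimension this is optimal up to the logarithmic factor.

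**Keywords:** D.C. mappings; ε-weak quasi-efficient solutions; Ekeland's variational principle; ε-regularized subdifferentials; oracle complexity.

## 1. Introduction

An $\varepsilon$-solution of an optimization problem tolerates a constant error. An $\varepsilon$-quasi-solution, in the sense of Ekeland (1974) and Loridan (1982, 1984), tolerates only an error proportional to the distance from the point considered. For nonsmooth data this difference is serious. Every sufficiently fine grid contains an $\varepsilon$-solution, whereas all the quasi-solutions may lie on a set of measure zero.

Gadhi and Amrani Zerrifi (2025) obtained optimality conditions for $\varepsilon$-weak local quasi-efficient solutions of the difference-of-convex (D.C.) vector problem

$$(P):\quad\begin{cases}K_Y-\text{Min} & F(x):=G(x)-H(x)\\ \text{subject to}: & x\in C\ \text{ and }\ G_1(x)-H_1(x)\in-K_Z,\end{cases}$$

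where $G,H$ are $K_Y$-convex, $G_1,H_1$ are $K_Z$-convex and $C$ is convex. They left open the numerical identification of such points. We study this question when the decision space is $\mathbb R^n$.

One case is classical. If $g$ is polyhedral, then for every convex $h$ the function $g-h$ attains its minimum over a polytope at the projection of a vertex of the epigraph of $g$. A finite list of candidates thus serves all $h$, and exact algorithms are available (Löhne and Wagner, 2017). A general $g$ can be approximated uniformly by polyhedral functions (Dudley, 1974; Bronshtein and Ivanov, 1975). This underlies the cutting-plane methods of Pirani and Ulus (2023) and Pirani (2026), but it yields only $\varepsilon$-solutions. Perturbations with a small Lipschitz constant do yield quasi-solutions. However, in the principles of Ekeland (1974) and of Deville, Godefroy and Zizler (1993), the perturbation and the point depend on the whole objective.

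Local methods have a similar limitation. Pang, Razaviyayn and Alvarado (2017), Feng and Yuan (2026) and Greenstein and Hallak (2026) obtain directional stationarity at accumulation points, and the iterates need not be quasi-solutions. The finite bounds of Kong and Lewis (2024) concern a weaker notion, in which gradients at nearby points are averaged. Obstructions for stronger notions are studied by Kornowski and Shamir (2022).

Does the finite list of the polyhedral case survive for arbitrary convex data, once solutions are replaced by quasi-solutions? And how much must one learn about $H$ in order to exhibit an exact quasi-efficient point?

Theorem 1 answers the first question affirmatively. The length of the list is polynomial in $L/\varepsilon$, however complicated the singularities of $g$ are. Theorem 2 transfers this to the vector problem under an error bound. Theorems 3 and 4 answer the second question up to a logarithmic factor, in fixed dimension and under a constraint qualification. We know of no earlier result of the type of Theorem 1, even without a quantitative bound.

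Two devices are borrowed. The counting argument in Theorem 1 uses the exponential shifts of Miller, Peng and Xu (2013). The algorithm uses the trapping method developed for smooth functions by Vavasis (1993), Bubeck and Mikulincer (2020) and Hollender and Zampetakis (2023). Trapping alone would not terminate for nonsmooth data. The new step in both proofs is to find a direction along which $g$ is almost affine, and then to pass exactly to a transversal hyperplane.

Section 2 gives the definitions and assumptions. Section 3 proves the variational principle and Section 4 its vector form. Section 5 treats identification, and Section 6 concludes.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean or Hilbert norm, $\mathbb B(c,r)$ for a closed ball, and $f'(x;w)$ for a directional derivative. Constants $c_n$ depend only on $n$. We use the following standard facts.

- A convex $L$-Lipschitz function on a convex set extends to such a function on $\mathbb R^n$.
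- A difference $f$ of finite convex functions on $\mathbb R^n$ satisfies
$$f(y)-f(z)=f'(z;y-z)+o(\|y-z\|).\tag{1}$$

A point $z\in A$ is an *$\varepsilon$-quasi-minimizer* of $f$ on $A$ if $f(y)\ge f(z)-\varepsilon\|y-z\|$ for all $y\in A$. Thus $s$ belongs to the $\varepsilon$-regularized subdifferential $\partial^r_\varepsilon(g+\delta_C)(z)$, where $\delta_C$ is the indicator function, exactly when $z$ is an $\varepsilon$-quasi-minimizer of $g-\langle s,\cdot\rangle$ on $C$.

Let $Y$ be a Hilbert space and $K_Y\subset Y$ a closed convex pointed cone with nonempty interior. Fix $e$ with $\mathbb B(e,1)\subset K_Y$, and put

$$\Delta:=\{y^*\in K_Y^*:\langle y^*,e\rangle=1\},\qquad \xi(y):=\max_{y^*\in\Delta}\langle y^*,y\rangle .$$

Then $\Delta\subset\mathbb B(0,1)$, and $\xi(y)<0$ if and only if $y\in-\operatorname{int}K_Y$. Let $\Omega$ denote the feasible set of $(P)$.

**Definition 1** *For $\lambda\ge0$ and $\rho\in(0,\infty]$, let $E(\lambda,\rho)$ be the set of $x\in\Omega$ such that*
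$$F(y)-F(x)+\lambda\|y-x\|\,e\notin-\operatorname{int}K_Y\quad\text{for all }y\in\Omega\text{ with }\|y-x\|\le\rho .$$

A point is a $\lambda e$-weak local quasi-efficient solution of $(P)$ precisely when it lies in $E(\lambda,\rho)$ for some $\rho>0$. The set $E(0,\infty)$ is the weakly efficient set.

Let $X_0:=[-2,2]^n$ and $L\ge1$. Each result on $(P)$ specifies which of the following assumptions it uses.

- **(A1)** $\Omega$ is nonempty and closed, $C\subset[-1,1]^n$, and $G,H$ are $L$-Lipschitz on $X_0$.
- **(A2)** There is a convex $L$-Lipschitz function $g$ on $X_0$ such that $g(\cdot)e-G$ is $K_Y$-convex.
- **(A3)** There are convex $L$-Lipschitz functions $g_1,h_1$ on $X_0$ such that $p:=g_1-h_1$ vanishes on $\Omega$ and $p\ge\operatorname{dist}(\cdot,\Omega)$.
- **(A4)** At each $x\in\operatorname{int}X_0$ with $0<p(x)\le1/L$ there is $w\ne0$ with $p'(x;w)\le-\|w\|$.

**Remark 1** If $\dim Y<\infty$, then (A2) follows from (A1) after multiplying $L$ by a constant depending on $K_Y$ and $e$. Indeed, choose $y_0^*$ with $y_0^*-\Delta\subset K_Y^*$ and take $g=y_0^*\circ G$.

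If $\Omega$ is convex, then (A3) and (A4) hold with $p=\operatorname{dist}(\cdot,\Omega)$.

More generally, suppose that $\dim Z<\infty$, that $K_Z$ is closed and pointed, and that $G_1,H_1$ are Lipschitz on $X_0$. Put $q:=\operatorname{dist}(G_1-H_1,-K_Z)$. For $z_0^*$ deep enough in $K_Z^*$, the function
$$q+z_0^*\circ H_1=\max\{z^*\circ G_1+(z_0^*-z^*)\circ H_1:\ z^*\in K_Z^*,\ \|z^*\|\le1\}$$
is convex. Hence an error bound $\operatorname{dist}(\cdot,\Omega)\le\gamma q$ on $C$ gives (A3), with $p=\gamma q+\gamma'\operatorname{dist}(\cdot,C)$ and with $\gamma'$ and $L$ large enough.

The obvious candidates for a finite list are the minimizers of $g-\langle s,\cdot\rangle$, with $s$ in a fine net of slopes. They can all fail.

**Example 1** Let $C=[-1,1]^2$, and let $\Sigma\subset\operatorname{int}C$ be any finite set whose points have distinct first coordinates. For $s\in\Sigma$ choose $b_s\in\{-1,1\}$ with $|b_s-s_2|\ge1$. For $0<\tau<1$ put
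$$g(x)=\tfrac12x_1^2+\max_{|b|\le1}\left(bx_2-\tfrac\tau2b^2\right),\qquad h(x)=\max_{s\in\Sigma}\left(s_1x_1-\tfrac12s_1^2+b_sx_2\right).$$
The minimizer of $g-\langle s,\cdot\rangle$ is $z_s=(s_1,\tau s_2)$. For small $\tau$, only the piece of $h$ indexed by $s$ is active at $z_s$. Hence $\nabla(g-h)(z_s)=(0,s_2-b_s)$, and no $z_s$ is a local $\varepsilon$-quasi-minimizer with $\varepsilon<1$.

## 3. A finite variational principle

**Theorem 1** *Let $C\subset\mathbb R^n$ be nonempty, compact and convex, let $g:C\to\mathbb R$ be convex and $L$-Lipschitz, and let $0<\varepsilon\le L$. There exist an $\varepsilon$-Lipschitz function $\pi:C\to\mathbb R$ and a set $V\subset C$ with*
$$|V|\le c_n\,(L/\varepsilon)^{2n}\log^{3n}(2L/\varepsilon)$$
*such that, for every convex $L$-Lipschitz $h:C\to\mathbb R$,*
$$\min_C\,(g+\pi-h)=\min_V\,(g+\pi-h).$$
*In particular, every minimizer of $g+\pi-h$ over $V$ is an $\varepsilon$-quasi-minimizer of $g-h$ on $C$.*

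We first build a longer list of points with random weights, and show that few of them are ever selected. Given a finite list of pairs $(z,w)$, with $z$ a point and $w\in\mathbb R$, we say that a pair *wins for $h$* if it minimizes $g(z)-h(z)+w$ over the list.

**Lemma 1** *Let $A\subset\mathbb R^n$ be a $k$-dimensional affine subspace with direction space $\vec A$. Let $c\in A$, $R>0$ and $0<\varepsilon\le1$, and let $g:A\to\mathbb R$ be convex and $(2-\varepsilon)$-Lipschitz. Let $J\ge4$, put*
$$\delta:=\Big(\frac{\varepsilon}{12J}\Big)^2,\qquad \eta:=\frac{\delta}{10J\cdot16^k},$$
*and suppose that $\exp(J-3)\ge(17\cdot16^k/\delta)^k$. Call a convex $h:A\to\mathbb R$ admissible if $f:=g-h$ attains its minimum over $A$ at a point of $\mathbb B(c,R)$.*

*There is a finite list of pairs $(z,w)$, with fixed points $z\in A$ and random weights $w\ge-4J\delta R$, with the following properties.*

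*(i) For every outcome and every admissible $h$, each winning pair satisfies $f(z)+w\le\min f$, and $z$ is an $\varepsilon$-quasi-minimizer of $f$ on $A$.*

*(ii) Let $\Sigma\subset\vec A$ be compact, of diameter at most $\eta$, with $\langle s,\cdot\rangle$ admissible for all $s\in\Sigma$. The expected number of points $z$ that win for some $\langle s,\cdot\rangle$ with $s\in\Sigma$ is at most $42^k$.*

**Proof** We use induction on $k$. For $k=0$ take the single pair $(c,0)$. The induction step has five parts.

**A - Construction**

Let $W:=A\cap\mathbb B(c,2R)$. Take a $\delta/4$-net of the ball of radius $2$ in $\vec A$, with at most $(17/\delta)^k\le\exp(J-3)$ points. The closed balls of radius $\delta/2$ in $\vec A$ centred at these points are called *cells*. For a cell $Q$, consider the nonempty compact set
$$X_Q:=\{x\in W:\ x\text{ minimizes }g-\langle t,\cdot\rangle\text{ over }W\text{ for some }t\in Q\}.$$
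Choose two points of $X_Q$ at maximal distance, and write them as $a\pm ru$ with $\|u\|=1$. Put $\alpha=\alpha_Q:=2\delta r$. Thus $\operatorname{diam}X_Q=\alpha/\delta$ and $\alpha\le4\delta R$.

If $r=0$, we call $Q$ *degenerate* and put $(a,0)$ in the list. Otherwise, set
$$A_Q:=A\cap(a+u^\perp),\quad g_Q:=g+\tfrac\varepsilon4\|\cdot-a\|,\quad R_Q:=\frac{4J\alpha}{\varepsilon},\quad D_Q:=A_Q\cap\mathbb B(a,R_Q).$$
Note that $R_Q\le R$. Apply the induction hypothesis to $A_Q,a,R_Q,\varepsilon/4,g_Q$ and the same $J$. This replaces $\delta$ by $\delta/16$, preserves the hypotheses, and leaves $\eta$ unchanged. We obtain a list $\mathcal L_Q$ whose weights satisfy $w'\ge-J\delta R_Q/4\ge-\alpha$.

Let $\zeta_Q$ be exponentially distributed with mean one, and put $b_Q:=\min\{2+\zeta_Q,\,J-1\}$. All the variables $\zeta_Q$ and all the lists $\mathcal L_Q$ are taken independent. For each $(z,w')\in\mathcal L_Q$, we put in the list the pair
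$$(z,w),\qquad w:=w'+\tfrac\varepsilon4\|z-a\|-b_Q\alpha .$$
Then $w\ge-J\alpha\ge-4J\delta R$, as required.

**B - The optimal value of the list**

Let $h$ be admissible. Write $m:=\min f$ and $f_Q:=g_Q-h$, and let $v$ be the minimum of $f(z)+w$ over the list.

Let $Q$ be nondegenerate. Since $f\ge m$,
$$y\in A_Q,\quad f_Q(y)\le m+J\alpha_Q\quad\Longrightarrow\quad y\in D_Q.\tag{2}$$
So if $\min_{A_Q}f_Q\le m+J\alpha_Q$, then $h$ is admissible for $\mathcal L_Q$, and the induction hypothesis gives
$$v\le\min_{A_Q}f_Q-b_Q\alpha_Q.\tag{3}$$

Let $x\in\mathbb B(c,R)$ minimize $f$, and let $s\in\partial h(x)$. Then $s\in\partial g(x)$, so $\|s\|\le2$. We claim that
$$v\le m-\alpha_Q\quad\text{for every cell }Q\ni s.\tag{4}$$
Indeed, $x\in X_Q$. If $Q$ is degenerate, then $a=x$ and (4) is clear. Otherwise, each endpoint $y=a\pm ru$ has a slope $t\in Q$ with
$$g(y)-g(x)\le\langle t,y-x\rangle\le\langle s,y-x\rangle+\alpha .$$
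By convexity, $g(a)-g(x)\le\langle s,a-x\rangle+\alpha\le h(a)-h(x)+\alpha$. Thus $f_Q(a)\le m+\alpha$, and (3) with $b_Q\ge2$ gives (4).

In particular $v\le m$. It follows that (3) also holds when $\min_{A_Q}f_Q>m+J\alpha_Q$. Hence (3) holds for every nondegenerate cell.

**C - Winners are quasi-minimizers**

Let $(z,w)$ win and come from the cell $Q$. If $Q$ is degenerate, then $f(z)=v\le m$ and there is nothing to prove.

Otherwise $v\le m$ gives $f_Q(z)\le m+J\alpha$. By (2), $z\in D_Q$ and $h$ is admissible for $\mathcal L_Q$. Since $(z,w')$ wins in $\mathcal L_Q$, the point $z$ is an $\varepsilon/4$-quasi-minimizer of $f_Q$ on $A_Q$. Therefore
$$f(z)\le m+J\alpha,\qquad f(y')\ge f(z)-\tfrac\varepsilon2\|y'-z\|\quad(y'\in A_Q).\tag{5}$$
The first inequality gives $f(y)\ge f(z)-\varepsilon\|y-z\|$ whenever $\|y-z\|\ge J\alpha/\varepsilon$. All other points $y\in A$ lie in $U:=A\cap\mathbb B(a,R_1)$, where $R_1:=5J\alpha/\varepsilon$.

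Choose $t\in Q$ such that $a-ru$ minimizes $g-\langle t,\cdot\rangle$ over $W$. The value of this function at $a+ru$ exceeds its minimum by at most $\alpha$. Hence it varies by at most $\alpha$ on the segment between these two points. Since $g$ is $2$-Lipschitz, for $y\in U$ we get
$$g(y\pm ru)-g(y)\le\pm r\langle t,u\rangle+\alpha+4R_1 .$$
The convex function $h\le g-m$ is also $2$-Lipschitz, so
$$f(y)-f(y\pm ru)\le f(y)-m\le J\alpha+8R_1.$$
As $\alpha+J\alpha\le R_1$, both $\varphi=g$ and $\varphi=h$ satisfy
$$\varphi'(y;\pm u)\le\frac{\varphi(y\pm ru)-\varphi(y)}r\le\pm\langle t,u\rangle+\frac{13R_1}r .$$
Here $13R_1/r=130J\delta/\varepsilon\le\varepsilon/4$. Since $\varphi'(y;u)\ge-\varphi'(y;-u)$, both $g'(y;u)$ and $h'(y;u)$ are within $\varepsilon/4$ of $\langle t,u\rangle$. So $f$ is $\varepsilon/2$-Lipschitz on every segment of $U$ parallel to $u$.

For $y\in U$, let $y'\in U$ be its orthogonal projection onto $A_Q$. By (5),
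$$f(y)\ge f(z)-\tfrac\varepsilon2\|y'-z\|-\tfrac\varepsilon2\|y-y'\|\ge f(z)-\varepsilon\|y-z\|.$$
This proves (i).

**D - Location of the winners for linear functions**

Let $\Sigma\neq\emptyset$ be as in (ii). For $s\in\Sigma$, choose a minimizer $x_s\in\mathbb B(c,R)$ of $g-\langle s,\cdot\rangle$. Fix $s_0\in\Sigma$ and put $x_0:=x_{s_0}$. Adding a constant to $h$ does not change the winners, so we work with
$$f^s:=g-\langle s,\cdot-x_0\rangle .$$

Let $z$ win for some $s\in\Sigma$ and come from the cell $Q$. Put $d:=J\alpha_Q/\delta$. Choose a cell $Q_s$ containing all slopes within $\delta/4$ of $s$. Since $w\ge-J\alpha_Q$, inequality (4) for $Q_s$ gives
$$f^s(z)-\min f^s\le\delta d,\qquad \operatorname{diam}X_{Q_s}=\alpha_{Q_s}/\delta\le d .$$
Both $x_s$ and $x_0$ belong to $X_{Q_s}$, so $\|x_s-x_0\|\le d$.

Suppose that $z\ne x_s$. Put $\nu:=(z-x_s)/\|z-x_s\|$ and $y:=x_s+(z-x_s)/4$. We have $\|z-x_s\|\le4R$, so $y\in W$. By convexity, $f^s(y)-\min f^s\le\delta d/4$.

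Let $x'$ minimize $f^s-\frac\delta4\langle\nu,\cdot\rangle$ over $W$. Then $x'\in X_{Q_s}$, and comparing $x'$ with $y$ gives
$$\tfrac\delta4\|y-x_s\|\le f^s(y)-f^s(x')+\tfrac\delta4\|x'-x_s\|\le\tfrac{\delta d}2 .$$
Hence, in all cases, $\|z-x_s\|\le8d$ and $\|z-x_0\|\le9d$.

If $Q$ is degenerate, this says that $z=x_0$. Otherwise $z\in D_Q$ and $2R_Q\le d$, so
$$D_Q\subset\mathbb B(x_0,10J\alpha_Q/\delta).\tag{6}$$
Call a nondegenerate cell *relevant* if it satisfies (6). This property is not random.

**E - Counting**

For a relevant cell $Q$ and $s\in\Sigma$, (6) and the choice of $\eta$ give $|f^s-f^{s_0}|\le\alpha_Q$ on $D_Q$. Define
$$\sigma_Q:=\min_{D_Q}f^{s_0}_Q+\alpha_Q-b_Q\alpha_Q .$$
By (3), the optimal value $v(s)$ of the list is at most $\sigma_{Q'}$ for every relevant $Q'$. If a winner for $s$ comes from the relevant cell $Q$, then $z\in D_Q$ and $w'\ge-\alpha_Q$ give $v(s)\ge\sigma_Q-3\alpha_Q$. So $Q$ can supply a winner only on the event
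$$\mathcal E_Q:=\{\sigma_Q-3\alpha_Q\le\sigma_{Q'}\text{ for all relevant }Q'\ne Q\}.$$

For every $\theta\in[-\infty,\infty)$, the exponential law gives
$$\mathbb P(b_Q\ge\theta-3)\le\exp(3)\,\mathbb P(2+\zeta_Q>\theta)\le\exp(3)\big[\mathbb P(b_Q>\theta)+\exp(3-J)\big].$$
Conditioning on the variables $\zeta_{Q'}$ with $Q'\ne Q$, we obtain
$$\mathbb P(\mathcal E_Q)\le\exp(3)\big[\mathbb P(\sigma_Q<\sigma_{Q'}\text{ for all relevant }Q'\ne Q)+\exp(3-J)\big].$$
The events on the right are disjoint for different $Q$, and there are at most $\exp(J-3)$ cells. Hence $\sum_Q\mathbb P(\mathcal E_Q)\le2\exp(3)<41$.

Let $\Sigma_Q$ be the projection onto $\vec A_Q$ of the set of those $s\in\Sigma$ that are admissible for $\mathcal L_Q$. It is compact, nonrandom, and of diameter at most $\eta$. Let $N_Q$ be the number of points that win in $\mathcal L_Q$ for some slope in $\Sigma_Q$. Then $N_Q$ is independent of $\mathcal E_Q$, and $\mathbb EN_Q\le42^{k-1}$.

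By parts C and D, the number of winning points is at most $1+\sum_Q\mathbf 1_{\mathcal E_Q}N_Q$, the sum running over relevant cells. Its expectation is at most $1+41\cdot42^{k-1}\le42^k$. ∎

**Proof of Theorem 1** After multiplying $g,h,\varepsilon$ by a constant, we may assume that $L=1/5$. Extend $g$ to a convex $L$-Lipschitz function on $\mathbb R^n$, and put $\hat g:=g+4L\operatorname{dist}(\cdot,C)$. Apply Lemma 1 to $\hat g$, with $A=\mathbb R^n$, a ball $\mathbb B(c,R)\supset C$, and $J=c_n\log(2/\varepsilon)$ for a sufficiently large $c_n$.

Let $h$ be convex and $L$-Lipschitz on $\mathbb R^n$. Projecting a point $y$ onto $C$ lowers $\hat g-h$ by at least $2L\operatorname{dist}(y,C)$. Hence $h$ is admissible, and every $\varepsilon$-quasi-minimizer of $\hat g-h$ lies in $C$.

Let $V\subset C$ be the set of points that win for some $\langle s,\cdot\rangle$ with $\|s\|\le L$. Cover $\mathbb B(0,L)$ by at most $c_n\eta^{-n}$ compact subsets of diameter at most $\eta$. By (ii), there is an outcome with $|V|\le c_n(J^3/\varepsilon^2)^n$. Fix it, and define
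$$\tilde g(y):=\max_{\|s\|\le L}\ \min_{(z,w)}\big[\hat g(z)+w+\langle s,y-z\rangle\big].$$
This function is convex and $L$-Lipschitz. Every pair satisfies $\tilde g(z)\le\hat g(z)+w$. If a pair wins for $\langle s,\cdot\rangle$ with $\|s\|\le L$, then equality holds and $s\in\partial\tilde g(z)$.

Consequently every point of $V$ wins for $h=\tilde g$. By (i), every point of $V$ is an $\varepsilon$-quasi-minimizer of $g-\tilde g$ on $C$. Therefore the $\varepsilon$-Lipschitz function
$$\pi(y):=\min_{z\in V}\big[\tilde g(z)-g(z)+\varepsilon\|y-z\|\big]$$
satisfies $g+\pi\ge\tilde g$ on $C$, with equality on $V$.

Finally, let $h$ be as in the theorem, extended to $\mathbb R^n$. Given $y\in C$, take $s\in\partial h(y)$ and let $z\in V$ win for $\langle s,\cdot\rangle$. Then
$$(g+\pi-h)(z)\le\tilde g(z)-h(y)+\langle s,y-z\rangle\le\tilde g(y)-h(y)\le(g+\pi-h)(y).\qquad∎$$

**Example 2** Let $C=\mathbb B(0,1)$, $g=\frac12\|\cdot\|^2$ and $h=\langle s,\cdot\rangle$ with $\|s\|\le1$. Every $\varepsilon$-quasi-minimizer lies within $\varepsilon$ of $s$, so $|V|\ge\varepsilon^{-n}$. Thus the exponent $2n$ cannot be lowered below $n$. The convexity of $h$ is essential: for $g=0$, $h=-\|\cdot-a\|$ with $a\in C$, and $\varepsilon<1$, the only $\varepsilon$-quasi-minimizer is $a$.

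Theorem 1 also gives a pivoting method that reaches a regularized optimality condition exactly.

**Corollary 1** *In the setting of Theorem 1, let $h$ be convex and $L$-Lipschitz on $\mathbb R^n$, and start at $z\in V$. As long as there is $s\in\partial h(z)\setminus\partial^r_\varepsilon(g+\delta_C)(z)$, replace $z$ by a minimizer of $g+\pi-\langle s,\cdot\rangle$ over $V$. After fewer than $|V|$ steps we have*
$$\partial h(z)\subset\partial^r_\varepsilon(g+\delta_C)(z),$$
*and $z$ is a local $\varepsilon'$-quasi-minimizer of $g-h$ on $C$ for every $\varepsilon'>\varepsilon$.*

**Proof** If $z$ minimized $g+\pi-\langle s,\cdot\rangle$ over $V$, Theorem 1 would give $s\in\partial^r_\varepsilon(g+\delta_C)(z)$. So each step strictly lowers this function. Since $s\in\partial h(z)$, it also strictly lowers $g+\pi-h$, and no point is visited twice. At termination, $h'(z;y-z)\le g(y)-g(z)+\varepsilon\|y-z\|$ for all $y\in C$. Now apply (1) to $h$. ∎

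## 4. Finite sets of quasi-efficient solutions

Applying Theorem 1 to $y^*\circ F$, with $y^*\in\Delta$, gives a quasi-efficient solution when $\Omega$ is convex. The next theorem also reaches local solutions, and solutions that no linear scalarization supports.

**Theorem 2** *Assume (A1)–(A3), and let $0<\varepsilon\le1$. There is a set $V$, depending only on $g,g_1,L$ and $\varepsilon$, with*
$$|V|\le c(n,L)\,\varepsilon^{-6n}\log^{3n}(2/\varepsilon),$$
*that has the following property. For every $H$ satisfying (A1), every $\lambda\in[0,1]$ and every $\rho\in[\varepsilon,\infty]$,*
$$E(\lambda,3\rho)\subset\big(V\cap E(\lambda+\varepsilon,\rho)\big)+\mathbb B(0,\varepsilon).$$

**Proof** Put $\kappa:=\varepsilon^2/8$ and
$$\Gamma:=g+17Lg_1+\Big(\frac{2L^2+1}\kappa+\frac{6L}\varepsilon\Big)\|\cdot\|^2 .$$

**A - A scalarization with a fixed convex part**

Define $\xi_\kappa(y):=\max_{y^*\in\Delta}\big(\langle y^*,y\rangle-\frac\kappa2\|y^*\|^2\big)$. Then
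$$\xi-\tfrac\kappa2\le\xi_\kappa\le\xi,\qquad \xi_\kappa(y')-\xi_\kappa(y)\le\xi(y'-y).\tag{7}$$
If $y^*$ attains the maximum at $y$, strong concavity gives
$$\xi_\kappa(y')\le\xi_\kappa(y)+\langle y^*,y'-y\rangle+\tfrac1{2\kappa}\|y'-y\|^2.\tag{8}$$

Let $\psi(t):=12L\int_0^t\min\{1,(\tau-2\rho)^+/\rho\}\,d\tau$, with $\psi:=0$ if $\rho=\infty$. This function vanishes on $[0,2\rho]$, and $\psi(t)\ge2Lt$ for $t\ge3\rho$. The gradient of $\psi(\|\cdot\|)$ is $12L/\varepsilon$-Lipschitz.

Fix $\bar x\in E(\lambda,3\rho)$, put $\mu:=\lambda+\varepsilon/2$, and define on $X_0$
$$\varphi_0(x):=\xi_\kappa\big(F(x)-F(\bar x)\big)+\mu\sqrt{\|x-\bar x\|^2+\kappa^2}+\psi(\|x-\bar x\|),\qquad\varphi:=\varphi_0+17Lp .$$
The function $\varphi_0$ is $16L$-Lipschitz.

We claim that $\Gamma-\varphi$ is convex. Since $F$ is $2L$-Lipschitz, (8) shows that the function
$$g+\tfrac{2L^2}\kappa\|\cdot\|^2-\xi_\kappa\big(F(\cdot)-F(\bar x)\big)$$
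has, at each $x_1\in X_0$, a minorant that is exact at $x_1$ and has the form
$$g-y^*\circ F+\tfrac{2L^2}\kappa\big(\|\cdot\|^2-\|\cdot-x_1\|^2\big)+\text{const},\qquad y^*\in\Delta .$$
By (A2) these minorants are convex, and hence so is their supremum. The gradient of the other two terms of $\varphi_0$ is $(2/\kappa+12L/\varepsilon)$-Lipschitz, so the rest of the quadratic term of $\Gamma$ absorbs them. Finally, $g_1-p=h_1$ is convex. This proves the claim.

Both $\Gamma$ and $\Gamma-\varphi$ are $c(n,L)\varepsilon^{-2}$-Lipschitz on $X_0$. Let $V$ be given by Theorem 1 for $\Gamma$, with this Lipschitz constant and tolerance $\varepsilon/4$. It has the stated size and does not depend on $H,\lambda,\rho$ or $\bar x$. It contains an $\varepsilon/4$-quasi-minimizer $z$ of $\varphi$ on $X_0$.

**B - Properties of $z$**

Moving $z$ to a nearest point of $\Omega$ lowers $\varphi$ by at least $L\operatorname{dist}(z,\Omega)$. Since $L>\varepsilon/4$, we have $z\in\Omega$.

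Put $t:=\|z-\bar x\|$. Then $\xi(F(z)-F(\bar x))+\psi(t)\ge-\lambda t$. For $t\le3\rho$ this follows from $\bar x\in E(\lambda,3\rho)$, and otherwise from $\psi(t)\ge2Lt$. By (7),
$$\tfrac\varepsilon2t-\tfrac\kappa2\le\varphi(z)\le\varphi(\bar x)+\tfrac\varepsilon4t\le\tfrac32\kappa+\tfrac\varepsilon4t .$$
Thus $t\le8\kappa/\varepsilon=\varepsilon$.

Finally, let $y\in\Omega$ with $\|y-z\|\le\rho$. Both $y$ and $z$ lie within $2\rho$ of $\bar x$, so the terms $\psi$ and $p$ vanish at both. By (7),
$$\xi(F(y)-F(z))\ge\varphi(y)-\varphi(z)-\mu\|y-z\|\ge-(\lambda+\varepsilon)\|y-z\|.$$
Hence $z\in E(\lambda+\varepsilon,\rho)$. ∎

Taking $\lambda=0$ and $\rho=\infty$, we see that, whatever $H$ is, the global $\varepsilon e$-weak quasi-efficient points of $V$ approximate the whole weakly efficient set. Some lower bound on $\rho$ is unavoidable.

**Example 3** Let $\Omega=[-1,1]$, $Y=\mathbb R$, $e=1$, $G=0$ and $H(x)=(|x-a|-r)^+$, where $|a|<1/2$ and $0<r<1/2$. Then $a\in E(0,r)$. For $\varepsilon<1/2$, the local $\varepsilon$-quasi-minimizers are $\pm1$ and the points of $(a-r,a+r)$. No finite set meets all these intervals.

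## 5. Identification of a solution

In this section $G$, the constraints and the functions $g_1,h_1$ are known. We fix $y^*\in\Delta$. A *call* at $x\in X_0$ returns the value and a subgradient of $y^*\circ H$ at $x$. As usual in oracle complexity (Nemirovsky and Yudin, 1983), only calls are counted, and computations with the known data are exact and free.

**Theorem 3** *Assume (A1), (A3) and (A4), and let $0<\varepsilon\le1$. A deterministic algorithm finds an $\varepsilon e$-weak local quasi-efficient solution of $(P)$ with at most*
$$c(n,L)\,\varepsilon^{-(n-1)/2}\log^{n+2}(2/\varepsilon)\quad\text{calls.}$$

In the next three lemmas, $|\cdot|$ is the maximum norm of $\mathbb R^k$, and distances and diameters refer to it. Boxes have sides parallel to the axes. The functions $g,h:\mathbb R^k\to\mathbb R$ are convex and $1$-Lipschitz, $g$ is known, $h$ is accessed by calls, and $f:=g-h$. We fix $0<\delta\le1/4$ and put $\ell:=\log(1/\delta)$. Implied constants depend only on $k$.

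A *trap* is a triple $(T,x,\lambda)$, with $T$ compact, $x\in T$ and $\lambda>0$, such that
$$S:=\{y\in T:\ f(y)+\lambda|y-x|\le f(x)\}\subset\operatorname{int}T .$$
A trap $(T',x',\lambda')$ *refines* it if $T'\subset T$, $x'\in S$ and $\lambda'\ge\lambda$. The triangle inequality then gives $S'\subset S$. All calls below are made in the smallest box containing $T$.

**Lemma 2** *Let $(T,x,\lambda)$ be a trap, and let $U_1\subset U_2$ be closed sets. Suppose that the sets $B_i:=T\cap\operatorname{bd}U_i$ are at distance at least $r>0$ from each other. Suppose also that each is covered by $2k$ boxes of dimension less than $k$ with sides at most $4r$. With $O(\delta^{-(k-1)/2}\ell)$ calls one finds a refinement $(T',x',\lambda+\delta)$ such that $T'\subset U_2$ or $T'\cap\operatorname{int}U_1=\emptyset$.*

**Proof** Intersect the boxes with the smallest box containing $T$. On each of them we first find a continuous function $\hat h$ with $h-\delta r/4\le\hat h\le h$.

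By translation and scaling, assume that $r=1$ and that the box is $D\subset[-2,2]^d$, with $d<k$. Put $\beta:=\delta/(4k)$. For $s\in\sqrt\beta\,\mathbb Z^d\cap[-4,4]^d$ let
$$m(s):=\min_D\big(h+\tfrac12\|\cdot\|^2-\langle s,\cdot\rangle\big).$$
The centre-of-gravity method (Levin, 1965; Newman, 1965) finds the minimum of a convex function of oscillation $\omega$ on $D$ to within $\beta$ using $O(\log(2+\omega/\beta))$ calls. So $O(\ell)$ calls give a number $\hat m(s)\in[m(s)-\beta,m(s)]$. Set
$$\hat h(y):=\max_s\big(\hat m(s)+\langle s,y\rangle\big)-\tfrac12\|y\|^2\le h(y).$$
For $y\in D$, take a subgradient $t$ of the restriction of $h$ at $y$ with $|t|\le1$, and let $s$ be a grid point nearest to $t+y$. Completing the square gives
$$m(s)\ge h(y)+\tfrac12\|y\|^2-\langle s,y\rangle-\tfrac12\|t+y-s\|^2 .$$
Hence $h(y)-\hat h(y)\le(1+d/8)\beta\le\delta/4$. There are $O(\delta^{-(k-1)/2})$ grid points.

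Where boxes overlap, take the largest value of $\hat h$. Minimize $g-\hat h+\lambda|\cdot-x|$ over $B_1\cup B_2$. If the minimum is at most $f(x)$, let $x'$ be a minimizer, and otherwise let $x':=x$. In both cases $x'\in S$, and the triangle inequality gives
$$f(y)+\lambda|y-x'|\ge f(x')-\delta r/4\qquad(y\in B_1\cup B_2).$$
One of the sets $B_i$ is at distance at least $r/2$ from $x'$. On it, $f(y)+(\lambda+\delta)|y-x'|>f(x')$. Take $T':=T\cap U_i$ if $x'\in U_i$, and $T':=T\setminus\operatorname{int}U_i$ otherwise. The set $S'$ meets neither $\operatorname{bd}T$ nor $\operatorname{bd}U_i$, so it lies in $\operatorname{int}T'$. ∎

We call this operation a *cut*. Choose for $U_1,U_2$ the half-spaces whose boundaries trisect the longest side of the smallest box containing $T$. This shows that $k$ cuts reduce $\operatorname{diam}T$ to at most two thirds of its value.

Shrinking alone could approach a singular point forever. The next lemma either finds a solution or moves the trap away from a prescribed point.

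**Lemma 3** *Let $(T,x,\lambda)$ be a trap and let $a\in\mathbb R^k$. Using $O(\ell)$ cuts and one further increase of the parameter by $9\delta$, and provided that the parameter stays at most $1$, one finds a refinement such that*
$$S'=\{x'\}\qquad\text{or}\qquad\operatorname{diam}T'\le\delta^2\operatorname{dist}(a,T').$$

**Proof** If $a\in S$, which one can test with at most two calls, replace $x$ by $a$. From now on either $x=a$ or $a\notin S$. This persists under refinement, because $S$ decreases and any change of $x$ strictly lowers $f(x)$.

For $|\theta|=1$, the quotient $(g(a+r\theta)-g(a))/r$ is continuous and nondecreasing in $r>0$. It takes values in $[-1,1]$ and is $1$-Lipschitz in $\theta$. For each $\theta$ in a $\delta$-net of the unit sphere, mark one radius for each multiple of $\delta$ that the quotient attains. Add one large radius.

This gives $0=r_0<\dots<r_N$, with $N=O(\delta^{-k})$ and $T\subset\{|y-a|\le r_N\}$, such that every quotient varies by at most $3\delta$ on each $(r_i,r_{i+1}]$. Since $h$ is convex,
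$$\frac{f(a+r'\theta)-f(a)}{r'}\le\frac{f(a+r\theta)-f(a)}r+3\delta\qquad(r_i<r\le r'\le r_{i+1}).\tag{9}$$

Perform a binary search on $j$, cutting with the cubes of centre $a$ and radii $r_j/2$ and $r_j$. After $O(\ell)$ cuts we have a trap, still written $(T,x,\lambda)$, with
$$T\subset\{y:\ r_i/2\le|y-a|\le r_{i+1}\}$$
for some $i$. Put $d:=|x-a|$ and $\lambda':=\lambda+9\delta$. We claim that every $y\in T$ with $f(y)+\lambda'|y-x|\le f(x)$ satisfies
$$\delta d\le|y-a|\le d/\delta .\tag{10}$$

Suppose first that $|y-a|<\delta d$. Then $x\ne a$, so $a\notin S$. The segment $[y,a]$ contains a point $b\in T\setminus S$, namely $a$ if $a\in T$ and a boundary point of $T$ otherwise. But $f$ is $2$-Lipschitz and $|y-x|\ge d/2$, so
$$f(b)+\lambda|b-x|\le f(y)+\lambda|y-x|+3\delta d\le f(x).$$
This contradicts $b\notin S$.

Suppose next that $r:=|y-a|>d/\delta$. Then $r>r_i$, and
$$f(y)-f(a)\le-\lambda'(r-d)+2d\le(3\delta-\lambda')r .$$
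Let $b$ be the last point of $T$ on the ray from $a$ through $y$, and put $r':=|b-a|$. By (9), $f(b)-f(a)\le(6\delta-\lambda')r'$. Hence
$$f(b)+\lambda|b-x|-f(x)\le(6\delta-\lambda'+\lambda)r'+3d\le0 .$$
This puts the boundary point $b$ in $S$, which is impossible. So (10) holds.

If $d=0$, then $S'=\{x\}$ for the trap $(T,x,\lambda')$. Otherwise, by (10), we may intersect $T$ with $\{\delta d/2\le|y-a|\le2d/\delta\}$ and keep a trap with parameter $\lambda'$. Then $O(\ell)$ further cuts reduce its diameter from at most $4d/\delta$ to at most $\delta^3d/2$. ∎

**Lemma 4** *Given a trap $(T,x,\lambda)$, one finds with $O(\delta^{-(k-1)/2}\ell^3)$ calls a point $z\in S$ such that*
$$f'(z;w)\ge-c_k(\lambda+\delta\ell^2)|w|\qquad\text{for all }w\in\mathbb R^k .$$

**Proof** We use induction on $k$, the case $k=0$ being trivial. Part A raises the parameter by $O(\delta\ell^2)$ in total. If this could take it above $1$, we return $z=x$, which suffices for large $c_k$ because $f$ is $2$-Lipschitz. Likewise, if Lemma 3 ever gives $S'=\{x'\}$, we return $x'$.

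**A - Moving away from the minimizers of $g-\langle s,\cdot\rangle$**

For each $s\in\delta\mathbb Z^k\cap[-1,1]^k$, let $q_s$ minimize $g-\langle s,\cdot\rangle$ over a fixed box containing $T$. Call $q_s$ *near* the trap if $\operatorname{dist}(q_s,T)<\operatorname{diam}T/\delta$. A point that is not near remains so after refinement.

While near points exist, apply Lemma 3 with $a$ equal to their coordinatewise median. Every point that is near the new trap satisfies
$$|q_s-x'|<(1+1/\delta)\operatorname{diam}T'\le|a-x'| .$$
So, in one fixed coordinate, all these points lie strictly on the same side of $a$. Their number has therefore at least halved. After $O(\ell)$ rounds, that is, $O(\ell^2)$ cuts, no point is near. Denote the resulting trap by $(T,x,\lambda_1)$, and put $d:=\operatorname{diam}T>0$.

**B - A flat direction**

Consider the compact convex set
$$D:=\{t:\ g(y)\ge g(x)+\langle t,y-x\rangle-2d\ \text{ for all }y\}\subset[-1,1]^k .$$
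It contains $\partial g(y)$ for every $y\in T$.

If $D$ contained a cube of radius $4\delta$, it would contain a cube of radius $3\delta$ centred at a grid slope $s$. We would then have
$$0\ge g(q_s)-g(x)-\langle s,q_s-x\rangle\ge3\delta|q_s-x|-2d,$$
and $q_s$ would be near. So $D$ contains no such cube.

By John's theorem (John, 1948), a convex body lies in the $k$-fold dilate of an inscribed ellipsoid. Hence there is $u$ with $|u|=1$ and
$$|\langle t-t',u\rangle|\le8k^2\delta\qquad(t,t'\in D).\tag{11}$$
If $D$ has empty interior, (11) is immediate.

**C - Passing to a hyperplane**

Choose $i$ with $|u_i|=1$, and let $A:=\{y:y_i=x_i\}$. Then $(T\cap A,x,\lambda_1)$ is a trap in $A$. By induction we find $z\in S\cap A$ such that $f'(z;w')\ge-\Lambda|w'|$ whenever $w'_i=0$, where $\Lambda:=c_{k-1}(\lambda_1+\delta\ell^2)$.

Let $v=\pm u$, and choose $\tau>0$ with $b:=z+\tau v\in\operatorname{bd}T$. Since $z\in S$ and $b\notin S$, we have $f(b)>f(z)-\lambda_1\tau$. Convexity and (11) give, for every $t\in\partial g(z)$,
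$$h'(z;v)\le\frac{h(b)-h(z)}\tau\le\frac{g(b)-g(z)}\tau+\lambda_1\le\langle t,v\rangle+8k^2\delta+\lambda_1 .$$

Any $w$ can be written as $w'+\sigma v$, with $v=\pm u$, $w'_i=0$, $0\le\sigma\le|w|$ and $|w'|\le2|w|$. Choose $t\in\partial g(z)$ with $\langle t,w'\rangle=g'(z;w')$. By sublinearity,
$$h'(z;w)\le h'(z;w')+\sigma h'(z;v)\le\langle t,w\rangle+(2\Lambda+8k^2\delta+\lambda_1)|w| .$$
Since $\langle t,w\rangle\le g'(z;w)$, the lemma follows. ∎

**Proof of Theorem 3** Put $M:=12L^2\sqrt n$ and
$$f:=(y^*\circ G+Mg_1)-(y^*\circ H+Mh_1)=y^*\circ F+Mp\quad\text{on }X_0 .$$
Extend both convex components to $\mathbb R^n$ with the same Lipschitz constants. Take any $x\in\Omega$. If $y\in X_0$ and $f(y)\le f(x)$, then $Mp(y)\le6L\sqrt n$. Hence $p(y)\le1/(2L)$ and $y\in\operatorname{int}X_0$.

Divide both components by a constant $c(n,L)$ to make them $1$-Lipschitz for $|\cdot|$, and apply Lemma 4 to the trap $(X_0,x,\delta)$. Choose $\delta=c'\varepsilon/\log^2(2/\varepsilon)$, with $c'=c'(n,L)$ small enough. With the stated number of calls, we obtain $z\in\operatorname{int}X_0$ such that $p(z)\le1/(2L)$ and, in the original units,
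$$f'(z;w)\ge-\tfrac\varepsilon2\|w\|\qquad\text{for all }w .$$

If $p(z)>0$, then (A4) gives a direction with $f'(z;w)\le(2L-M)\|w\|<-\|w\|$, which is impossible. Hence $z\in\Omega$. By (1), every $y\in\Omega$ close enough to $z$ satisfies
$$\big\langle y^*,F(y)-F(z)+\varepsilon\|y-z\|e\big\rangle=f(y)-f(z)+\varepsilon\|y-z\|\ge0 .$$
Thus $F(y)-F(z)+\varepsilon\|y-z\|e\notin-\operatorname{int}K_Y$. ∎

The power of $\varepsilon$ cannot be improved. The proof hides a narrow cone of descent, a standard device also used by Kornowski and Shamir (2022).

**Theorem 4** *Let $n\ge2$, $0<\varepsilon\le1/8$, $Y=\mathbb R$, $e=1$, $\Omega=\mathbb B(0,1)$ and $G=\|\cdot\|$. Suppose that a randomized algorithm makes at most $N$ calls and, for every convex $2$-Lipschitz $H$, returns an $\varepsilon$-weak local quasi-efficient solution with probability at least $1/2$. Then $N+1\ge c_n\varepsilon^{-(n-1)/2}$, with $c_n>0$.*

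**Proof** For a unit vector $v$ put
$$H^0:=(1-2\varepsilon)\|\cdot\|,\qquad H^v:=\max\{H^0,(1+2\varepsilon)\langle v,\cdot\rangle\},$$
$$K^v:=\{x\ne0:\ (1+2\varepsilon)\langle v,x\rangle\ge H^0(x)\}.$$
Near a nonzero point outside $K^v$, the function $G-H^v$ equals $2\varepsilon\|\cdot\|$, which decreases towards the origin with slope $2\varepsilon$. At the origin it decreases along $v$ with slope $2\varepsilon$. So every solution lies in $K^v$. Outside $K^v$, a call to $H^v$ may be answered as for $H^0$, with subgradient $0$ at the origin.

Unit vectors in $K^v$ are at distance less than $3\sqrt\varepsilon$ from $v$. Hence there are $m\ge2c_n\varepsilon^{-(n-1)/2}$ pairwise disjoint cones $K^v$.

Fix the random choices of the algorithm and run it on $H^0$. Its calls and its output meet at most $N+1$ of these cones. For every other $v$, it behaves identically on $H^v$ and fails. Averaging over $v$ and over the random choices gives $1/2\le(N+1)/m$. ∎

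## 6. Conclusion

For quasi-solutions, every Lipschitz convex function on a compact convex subset of $\mathbb R^n$ behaves like a polyhedral one. After a single small Lipschitz perturbation, all the associated D.C. problems with the same Lipschitz bound attain their minima on one set, whose size is polynomial in $L/\varepsilon$. Under the assumptions of Section 2, this gives finite sets of exact quasi-efficient solutions of $(P)$. The cost of identifying one local solution is $\varepsilon^{-(n-1)/2}$ calls, up to logarithms.

Several questions remain. The optimal exponent in Theorem 1 lies between $n$ and $2n$, and we have not determined it. We do not know which logarithmic factor is necessary in Theorem 3. That theorem also counts only calls to $H$, and the arithmetic cost of the computations with the known data is not studied here.
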